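# Nearly Bilinear Cointegration in Matrix Autoregression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The cointegrated matrix autoregression of Li and Xiao requires the cointegrating vector to be an exact Kronecker product. We determine how small a violation of this requirement can be detected, and how far their estimator can be improved under small violations. We consider a Gaussian $d_1\times d_2$ series of length $T$ with one cointegrating relation, a Kronecker adjustment vector, and no constant or lagged differences. The error covariance is separable, and is known or accurately estimated. We let $p=d_1+d_2-2\to\infty$ with $p^{3/2}=o(T)$, and write $\delta$ for the distance of the cointegrating vector from the Kronecker products.

The minimax detection boundary is $\delta\asymp p^{3/4}/T$. It depends on the number of free parameters rather than the number of restrictions, and it lies below the estimation error of the model itself. When both dimensions diverge, we find the exact power envelope and a test that attains it. In the same regime, for fixed $s$, the minimax estimation error over $\delta\le sp/T$ is asymptotically $(1+\sqrt{1+s^2})\,p/T$. The bilinear least squares fit has worst-case error $\sqrt{4+2s^2}\,p/T$. It can therefore be improved by a factor approaching $\sqrt2$, and by no more.

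## 1 Introduction

A group of trending series is cointegrated when some combination of them is stable. Following Engle and Granger (1987) and Johansen (1991), such combinations are usually estimated from an error correction model, and restrictions on them are assessed by likelihood ratio tests. For a matrix series $X_t$, Li and Xiao (2024) introduced the cointegrated matrix autoregression (CMAR), whose stable combination is a bilinear form $\beta_1'X_t\beta_2$. With one relation, this reduces the number of long-run parameters from $d_1d_2-1$ to $p=d_1+d_2-2$, by imposing $n=(d_1-1)(d_2-1)$ restrictions. Their theory has fixed dimensions and assumes that every restriction holds exactly. If one fails, no bilinear combination is stationary, including the spread in their trading application.

Recently, Hecq, Ricardo and Wilms (2024) studied rank selection in this model. Their Remark 3 asks for a test of the Kronecker structure, like the one Chen, Xiao and Yang (2021) gave for stationary series. Lopetuso and Caporin (2026) proposed a different model, with separate row and column equilibria. For large vector systems, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyzed tests of the cointegration rank.

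The closest tools come from two other lines of work. Nyblom and Mäkeläinen (1983), Kwiatkowski et al. (1992) and Shin (1994) developed partial-sum tests for a random walk component, and Jansson (2005) derived power envelopes with a fixed number of integrated regressors. Wright (2000) and Müller and Watson (2013) used stationarity tests to examine hypotheses on cointegrating vectors. For independent data, Ingster, Tsybakov and Verzelen (2010) showed that a test based on the response variance can avoid paying for the number of tested coefficients. We know of no earlier detection boundary or risk bound for departures from bilinear cointegration.

This paper supplies both for the basic Gaussian CMAR model with one relation, when $p\to\infty$ and $p^{3/2}=o(T)$. This range allows more series than observations. Let $\delta$ measure the smallest random walk component that a bilinear spread can have. When both dimensions diverge, we prove that no test of asymptotic level $\eta$ can guarantee limiting power above
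$$\Phi\big(\lambda/\sqrt{32}-z_\eta\big)\qquad\text{against }\ \delta^2\ge\lambda p^{3/2}/T^2 .$$
A residual partial-sum test, with a screening step for distant alternatives, attains this bound if the covariance is known or accurately estimated. Its statistic has the same normal limit as a chi-squared variable with $p$ degrees of freedom, although it tests $n$ restrictions.

We then turn to estimation when $\delta=O(p/T)$. We compute the exact first-order error of the CMAR fit. When both dimensions diverge, we also obtain the sharp lower bound over all estimators, bilinear or not. The bound is attained by fitting the same model to filtered data. All our procedures are defined by global minimization, and we make no claim about their computational cost.

Section 2 describes the model, and Section 3 the estimators and the test. Section 4 states the limit theorems and lower bounds, which Section 5 evaluates numerically. Section 6 concludes. The appendices contain an auxiliary result and all proofs.

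**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s$ for the Euclidean, Frobenius and spectral norms, and $Z^+$ for the Moore–Penrose inverse. Put $N=d_1d_2=1+p+n$. A vector in $\mathbb R^N$ is identified with a $d_1\times d_2$ matrix, and its rank is the rank of that matrix. The set of Kronecker products $b_2\otimes b_1$ is $\mathcal K$. The standard normal distribution function is $\Phi$, and $z_\eta=\Phi^{-1}(1-\eta)$ for $0<\eta<1$.

## 2 Nearly Bilinear Cointegration Models

### 2.1 The Model

Let $x_t=\mathrm{vec}(X_t)$. We observe $x_0,\dots,x_T$, where $x_0=\epsilon_0$ and
$$\Delta x_t=\alpha\beta'x_{t-1}+\epsilon_t,\qquad t=1,\dots,T.\tag{1}$$
The $\epsilon_t$ are IID $N(0,\Sigma)$, with $\Sigma=\Sigma_2\otimes\Sigma_1$ positive definite. We take $\alpha=\alpha_2\otimes\alpha_1\in\mathcal K$ and leave $\beta\in\mathbb R^N$ unrestricted. If $\beta=\beta_2\otimes\beta_1$, then (1) is the CMAR model $\Delta X_t=A_1X_{t-1}A_2'+E_t$ with $A_i=\alpha_i\beta_i'$.

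**Assumption 1.** For a fixed known $\kappa>1$, the pair $(\alpha,\beta)$ lies in the set $\Theta$ defined by
$$\alpha\in\mathcal K,\qquad\alpha'\Sigma^{-1}\alpha=1,\qquad\beta'\Sigma\beta\le\kappa^2,\qquad|1+\alpha'\beta|\le1-1/\kappa .$$

The equality is a normalization. The last condition makes $\beta'x_t$ a stable autoregression.

**Assumption 2.** The dimensions satisfy $d_1,d_2\ge2$. As $T\to\infty$, we have $p\to\infty$ and $p^{3/2}/T\to0$.

All parameters may depend on $T$.

### 2.2 Identifiability and Loss

A cointegrating vector is identified only up to scale. If a candidate $b$ is scaled so that $\alpha'b=\alpha'\beta$, then
$$b'x_t=\beta'x_t+(b-\beta)'\sum_{j=0}^t\epsilon_j .$$
The spread is thus the equilibrium error plus a random walk. We measure $b$ by the step size of that walk.

**Definition 1.** The loss of $b$ and the distance from bilinearity are
$$\ell(b)=\Big\|\Sigma^{1/2}\Big(\frac{\alpha'\beta}{\alpha'b}\,b-\beta\Big)\Big\|,\qquad\delta=\min_{b\in\mathcal K}\ell(b),$$
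with $\ell(b)=\infty$ if $\alpha'b=0$.

The CMAR model holds exactly when $\delta=0$. If $\Sigma=I$ and $\alpha=-\beta$, then $\ell(b)$ is the tangent of the angle between the lines spanned by $b$ and $\beta$.

## 3 Estimation and Testing

The procedures use a positive definite Kronecker product $\hat\Sigma$, which may depend on the data.

**Assumption 3.** Uniformly over $\Theta$, $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_s=o_P(p^{-1/2})$.

This is trivial when $\Sigma$ is known. Appendix A gives conditions under which a moment estimator satisfies it.

### 3.1 Filtered Least Squares Estimation

Let $\mathcal Y$ and $\mathcal X$ be the $T\times N$ matrices with rows $\Delta x_t'$ and $x_{t-1}'$. Let $\Lambda=(\min(i,j))_{1\le i,j\le T}$ be the covariance matrix of a random walk, and put $F_u=(I+u\Lambda)^{-1/2}$ for $u\ge0$. Define $(\hat\alpha_u,\hat\beta_u)$ as a global minimizer of
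$$\big\|F_u(\mathcal Y-\mathcal Xba')\hat\Sigma^{-1/2}\big\|_F^2\qquad\text{over }a,b\in\mathcal K,\quad a'\hat\Sigma^{-1}a=1,\tag{2}$$
and arbitrarily if no minimizer exists.

We call $\hat\beta_0$ the *CMAR fit*. It is Li and Xiao's maximum likelihood estimator with the covariance held at $\hat\Sigma$. When $\hat\Sigma\propto I$, it is their least squares estimator. For $u>0$, the filter damps the low frequencies, where an omitted random walk is largest.

### 3.2 A Specification Test

From the residual vector $\hat e=(\mathcal Y-\mathcal X\hat\beta_0\hat\alpha_0')\hat\Sigma^{-1}\hat\alpha_0$, form
$$\mathcal S=\frac{4p^2}{T^2}\sum_{t=1}^T\Big(\sum_{j=t}^T\hat e_j\Big)^2=\frac{4p^2}{T^2}\,\hat e'\Lambda\hat e .$$
This is a statistic of the Nyblom–Mäkeläinen and Shin type, with backward partial sums.

Distant alternatives are handled by a second statistic. Let $\Pi$ project onto the leading $m=m_0p$ eigenvectors of $\Lambda$, where the integer $m_0$ is a sufficiently large absolute constant. Put
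$$\mathcal S_0=\min\{\|\Pi\mathcal Xb\|^2:\ b\in\mathcal K,\ b'\hat\Sigma b=1\}.$$
The test $\psi^*$ rejects $\delta=0$ when $\mathcal S>p+z_\eta\sqrt{2p}$ or $\mathcal S_0>2\kappa^2m$.

## 4 Asymptotics

### 4.1 Asymptotics for many random walks

Locally, the CMAR fit is a regression on $p$ random walks. The constants in our theorems come from the following description of that regression.

**Lemma 1.** *Let Assumption 2 hold, fix $v\ge0$, and put $u=v^2p^2/T^2$ and $\Lambda_u=F_u\Lambda F_u$. Let $Z$ have $p$ independent $N(0,\Lambda_u)$ columns, and set*
$$M=I-ZZ^+,\qquad K=M\Lambda_uM,\qquad B=Z^+\Lambda_u^{1/2}.$$

*(a) The variables $Tp^{-1/2}\|Z^+\|_s$, $\ p^{1/2}\|B\|_s$ and $p^2T^{-2}\|K\|_s$ have bounded moments of each fixed order as $T\to\infty$.*

*(b) With $y_v=2+2\sqrt{1+v^2}$,*
$$\|Z^+\|_F^2=\frac{y_vp^2}{T^2}\{1+O_P(p^{-1})\},\qquad\operatorname{tr}K=\frac{T^2}{y_vp}\{1+O_P(p^{-1})\}.$$

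*(c) In probability, $\|B\|_F^2\to(1+v^2)^{-1/2}$. If $v=0$, also $p^3T^{-4}\operatorname{tr}K^2\to1/16$.*

Informally, the regression removes the lowest frequencies of the data, up to order $p$. What remains of an omitted random walk is then spread over about $p$ frequencies of comparable size.

### 4.2 Asymptotics for the estimators and the test

**Theorem 1.** *Let Assumptions 1–3 hold, fix $v\ge0$, and put $u=v^2p^2/T^2$. If $T\delta/p\to s<\infty$, then $T\ell(\hat\beta_u)/p\to R(v,s)$ in probability, where*
$$R(v,s)^2=2+2\sqrt{1+v^2}+s^2+\frac{s^2-v^2}{\sqrt{1+v^2}} .$$
*In particular, $R(0,s)=\sqrt{4+2s^2}$ and $R(s,s)=1+\sqrt{1+s^2}$.*

We always have $\ell(\hat\beta_0)\ge\delta$. Hence the CMAR fit keeps the first-order error it has in the exact model if and only if $\delta=o(p/T)$. The test detects much smaller departures.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) If $T^2\delta^2/p^{3/2}\to\lambda\in[0,\infty)$, then $(\mathcal S-p)/\sqrt{2p}$ converges in law to $N(\lambda/\sqrt{32},1)$.*

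*(b) If $T\delta/p\to s<\infty$, then $\mathcal S/p\to1+s^2/4$ in probability.*

*(c) We have $\mathbb E\psi^*\to\eta$ uniformly over $\Theta\cap\{\delta=0\}$. For every $\lambda>0$,*
$$\liminf_{T\to\infty}\ \inf_{\Theta\cap\{\delta^2\ge\lambda p^{3/2}/T^2\}}\mathbb E\psi^*\ \ge\ \Phi\big(\lambda/\sqrt{32}-z_\eta\big).$$

Appendix B.2 proves both theorems.

For comparison, consider the linear regression (11) to which the problem reduces, with $T\ge N$. The likelihood ratio statistic for its $n$ restrictions is conditionally noncentral $\chi^2_n$. By Lemma 1, a violation of size $\delta$ has noncentrality $\{1+o_P(1)\}T^2\delta^2/(4p)$. The statistic $\mathcal S$ has the same shift, but its null variance is $2p$ instead of $2n$. For $d\times d$ matrices, the likelihood ratio test in that regression needs $\delta$ of order $d/T$, whereas $\psi^*$ needs only $d^{3/4}/T$.

### 4.3 Lower bounds

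The next two theorems hold even when $\alpha$, $\alpha'\beta$ and $\Sigma$ are known. Since $p/n=(d_1-1)^{-1}+(d_2-1)^{-1}$, any limit $\nu$ of $p/n$ lies in $[0,1]$. It is zero exactly when both dimensions diverge.

**Theorem 3.** *Let Assumption 2 hold, with $p/n\to\nu$. Let $\psi$ be any sequence of tests with $\limsup_T\sup_{\Theta\cap\{\delta=0\}}\mathbb E\psi\le\eta$. Then, for every $\lambda>0$,*
$$\limsup_{T\to\infty}\ \inf_{\Theta\cap\{\delta^2\ge\lambda p^{3/2}/T^2\}}\mathbb E\psi\ \le\ \Phi\Big(\lambda\sqrt{(1+\nu)/32}-z_\eta\Big).$$

The detection rate is therefore $p^{3/4}/T$ for every shape of matrix. If both dimensions diverge, $\psi^*$ attains the envelope exactly. Otherwise it reaches the same power at a distance larger by at most the factor $2^{1/4}$.

**Theorem 4.** *Let Assumption 2 hold, with $\min(d_1,d_2)\to\infty$. For every $s\ge0$, every $\varepsilon>0$ and every sequence of estimators $\hat b\in\mathbb R^N$,*
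$$\sup_{\Theta\cap\{\delta\le sp/T\}}\mathbb P\Big\{\ell(\hat b)\ge\big(1+\sqrt{1+s^2}-\varepsilon\big)\frac pT\Big\}\longrightarrow1 .$$

Both lower bounds are proved in Appendix B.3.

Since $R(v,s)$ increases in $s$, Theorem 1 shows that the filter with $v=s$ attains the bound of Theorem 4 uniformly over $\delta\le sp/T$. A bilinear estimator thus remains minimax even though the truth is not bilinear. With $w=\sqrt{1+s^2}$, the ratio of the worst-case error of the CMAR fit to the minimax error is
$$\frac{R(0,s)}{R(s,s)}=\frac{\sqrt{2(1+w^2)}}{1+w},$$
which increases from $1$ to $\sqrt2$.

## 5 Numerical Values

The table evaluates the limits in Theorems 1 and 4, with errors in units of $p/T$. It is not a simulation.

| $s=T\delta/p$ | 0 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| CMAR fit | 2.00 | 2.45 | 3.46 | 6.00 | 14.28 |
| Minimax error | 2.00 | 2.41 | 3.24 | 5.12 | 11.05 |
| Ratio | 1.00 | 1.01 | 1.07 | 1.17 | 1.29 |

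At the 5% level with $\nu=0$, the power envelope equals 50% at $\delta\approx3.05\,p^{3/4}/T$ and 90% at $\delta\approx4.07\,p^{3/4}/T$.

## 6 Conclusions

In the model studied here, the Kronecker assumption has two critical scales. A violation becomes detectable at $p^{3/4}/T$, but it affects the accuracy of the CMAR fit only at $p/T$. Every violation that matters to first order is therefore detected with probability tending to one. A rejection alone, however, does not justify abandoning the bilinear estimator. When both dimensions diverge and $\delta=O(p/T)$, filtering makes that estimator minimax.

We have not treated higher ranks, drift, lagged differences, or sample sizes between $p$ and $p^{3/2}$. The exact minimax constants when one dimension stays bounded also remain open.

## Appendix A: An Additional Result

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose that $\Sigma$ has bounded condition number and that $\min(d_1,d_2)/\sqrt p\to\infty$. Put*
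$$S_1=T^{-1}\sum_t\Delta X_t\Delta X_t',\qquad S_2=T^{-1}\sum_t\Delta X_t'\Delta X_t .$$
*Then $\hat\Sigma=(S_2\otimes S_1)/\operatorname{tr}S_1$ satisfies Assumption 3.*

*Proof.* Rescale so that $\operatorname{tr}\Sigma_i=d_i$. The eigenvalues of $\Sigma_i$ are then bounded above and below, and $\|\alpha\|$ is bounded. Substitute $\Delta X_t=(\beta'x_{t-1})\alpha_1\alpha_2'+E_t$ in $S_1/d_2$, where $\mathrm{vec}(E_t)=\epsilon_t$.

In spectral norm, the noise term is $\Sigma_1+O_P\{(d_1/(Td_2))^{1/2}\}$, by (G2) below and a net on the sphere. The signal term is $O_P(1/d_2)$. The cross terms are martingale sums of order $(d_1/T)^{1/2}/d_2$. All these errors are $o_P(p^{-1/2})$. The same argument applies to $S_2/d_1$, and taking traces gives $\operatorname{tr}S_1=N\{1+o_P(p^{-1/2})\}$. ∎

## Appendix B: Proof of the Theorems

Replacing $x_t$ by $\Sigma^{-1/2}x_t$ preserves $\mathcal K$, the loss and the procedures. We therefore take $\Sigma=I$ and $\|\alpha_1\|=\|\alpha_2\|=1$. We argue along arbitrary sequences in $\Theta$, which gives uniformity. The notation $a\lesssim b$ means $a\le O_P(1)\,b$, with a factor that does not depend on the free vectors in the statement.

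Two standard facts are used repeatedly.

**(G1)** Let $G$ be an $a\times b$ standard Gaussian matrix and let $H$ be deterministic. For fixed $r$, the $L^r$ norm of $\|HG\|_s$ is at most $C_r(\|H\|_F+\sqrt b\|H\|_s)$. If $a\ge2b$ and $a$ is large, that of $\|G^+\|_s$ is at most $C_r/\sqrt a$ (Halko, Martinsson and Tropp, 2011, Section 10).

**(G2)** For a standard Gaussian vector $x$, we have $|x'Hx-\operatorname{tr}H|\le C(\sqrt t\|H\|_F+t\|H\|_s)$ with probability at least $1-2e^{-t}$ (Rudelson and Vershynin, 2013).

### B.1 Proof of Lemma 1

Work in the eigenbasis of $\Lambda$. Then $Z=\Lambda_u^{1/2}G$ with $G$ standard Gaussian, and $\Lambda_u=\mathrm{diag}(\mu_j)$, where
$$\mu_j^{-1}=u+4\sin^2\frac{(2j-1)\pi}{4T+2}.\tag{3}$$
Thus $\mu_j\le CT^2/j^2$ for all $j$, and $\mu_j\asymp T^2/p^2$ for $j\asymp p$.

(a) Keeping only the first $2p$ rows of $Z$ and applying (G1) gives the bound on $Z^+$.

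Let $G_0$ consist of the first $\lfloor p/2\rfloor$ rows of $G$, and put $B_0=(G_0^+,0)\in\mathbb R^{p\times T}$. The first $\lfloor p/2\rfloor$ rows of $I-GB_0$ vanish, and $\sum_{j>p/2}\mu_j\le CT^2/p$. By (G1), in every $L^r$,
$$\|B_0\|_s=O(p^{-1/2}),\qquad\|\Lambda_u^{1/2}-ZB_0\|_s=O(T/p).$$
The other two bounds follow from $M\Lambda_u^{1/2}=M(\Lambda_u^{1/2}-ZB_0)$ and $B=B_0+Z^+(\Lambda_u^{1/2}-ZB_0)$.

(b) We combine the Poincaré inequality with integration by parts, a method developed at length in Pastur and Shcherbina (2011). Let $S=Z'Z$, let $g_j'$ be the rows of $G$, and put $\pi_j=\mu_jg_j'S^{-1}g_j$, so that $\sum_j\pi_j=p$. Define
$$f=\operatorname{tr}S^{-1}=\|Z^+\|_F^2,\qquad k=\operatorname{tr}K=\sum_j\mu_j(1-\pi_j).$$
Since $0\le\mu_j(1-\pi_j)\le\min(\mu_j,\|K\|_s)$, the $L^2$ norm of $k$ is $O(T^2/p)$.

The gradients of $f$ and $k$ in $G$ are $-2B'S^{-1}$ and $-2\Lambda_u^{1/2}M\Lambda_u^{1/2}B'$. By (a), $\|B\|_F$ has bounded moments. The Gaussian Poincaré inequality therefore gives
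$$\mathrm{sd}(f)=O(p/T^2),\qquad\mathrm{sd}(k)=O(T^2/p^2).\tag{4}$$

Put $\bar f=\mathbb Ef$. Integration by parts in $g_j$ gives
$$\mathbb E\pi_j=\mathbb E[\mu_j(1-\pi_j)f]-\mathbb E\|\mu_jS^{-1}g_j\|^2=\mu_j\bar f\,(1-\mathbb E\pi_j)-r_j,$$
where $\sum_j|r_j|\le\mathbb E\|B\|_F^2+\mathbb E[k|f-\bar f|]=O(1)$. Summing these identities, and summing again after solving for $\mathbb E\pi_j$, we obtain
$$\bar f\,\mathbb Ek=p+O(1),\qquad\sum_j\frac{\bar f}{\mu_j^{-1}+\bar f}=p+O(1).$$

Let $x=u+\bar f$. By (a), $x=O(p^2/T^2)=o(1/p)$. By (3) and comparison with an integral, the last sum is $\bar f\,(T+\frac12)/\sqrt{x(x+4)}+O(1)$. Hence $y=T^2\bar f/p^2$ satisfies
$$\frac{y}{2\sqrt{v^2+y}}=1+O(1/p),$$
so $y=y_v+O(1/p)$. Together with (4), this proves (b).

(c) Regard $f$ and $k$ as functions of $u$ for fixed $G$, and note that $\Lambda_{u+w}^{-1}=\Lambda_u^{-1}+wI$. Let the columns of $G_\perp$ be an orthonormal basis of the orthogonal complement of the columns of $G$. Then
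$$\Lambda_u^{1/2}M\Lambda_u^{1/2}=G_\perp(G_\perp'\Lambda_u^{-1}G_\perp)^{-1}G_\perp',$$
so $k(u+w)=\operatorname{tr}K(I+wK)^{-1}$. The Gauss–Markov identity $f(u)=\min_{HG=I}\operatorname{tr}H\Lambda_u^{-1}H'$, whose minimizer is $B$, gives
$$f(u+w)-f(u)=\min_{HG=0}\big\{\operatorname{tr}H\Lambda_u^{-1}H'+w\|B+H\|_F^2\big\}.$$
When $HG=0$, we have $\operatorname{tr}H\Lambda_u^{-1}H'\ge\|H\|_F^2/\|K\|_s$. Consequently, for $w>0$,
$$\frac{\|B\|_F^2}{1+w\|K\|_s}\le\frac{f(u+w)-f(u)}w\le\|B\|_F^2,\qquad\frac{\operatorname{tr}K^2}{1+w\|K\|_s}\le\frac{k(u)-k(u+w)}w\le\operatorname{tr}K^2 .$$
Take $w=\varepsilon p^2/T^2$, apply (a) and (b), and then let $\varepsilon\downarrow0$. The required limits are the derivatives of $y_v$ and $-1/y_v$ with respect to $v^2$. ∎

### B.2 Proof of Theorems 1 and 2

We introduce coordinates on $\mathcal K$ and then prove two lemmas. The first gives uniform bounds, and the second linearizes the fit.

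Put $\rho=\alpha'\beta$, so that $1/\kappa\le|\rho|\le2$. Let $b_*=\rho v_2\otimes v_1$, with $\alpha_i'v_i=1$, be a nearest point to $\beta$ in $\{b\in\mathcal K:\alpha'b=\rho\}$. Every point of this set is uniquely of the form $\rho(v_2+t_2)\otimes(v_1+t_1)$ with $t_i\perp\alpha_i$. We write it as
$$b(\theta)=b_*+Q\theta+q(\theta,\theta),\qquad\theta\in\mathbb R^p.$$
Here $Q$ has orthonormal columns, $Q\theta=\rho(v_2\otimes t_1+t_2\otimes v_1)$, and $q(\theta,\tilde\theta)=\rho\,t_2\otimes\tilde t_1$ is bilinear.

Multiplying either of the matrices $Q\theta$ and $b(\theta)-b_*$ by $\alpha_2$ gives $\rho t_1$, and similarly for $t_2$. The $v_i$ are bounded because $\|v_i\|\ge1$ and $\|b_*\|\le2\kappa$. Hence
$$\|q(\theta,\tilde\theta)\|\le\kappa\|\theta\|\|\tilde\theta\|,\qquad\|\theta\|\le C\|b(\theta)-b_*\|.\tag{5}$$
The vector $\xi=b_*-\beta$ has norm $\delta\le\kappa$. It is orthogonal to $\alpha$ and to the columns of $Q$, and $Q'\alpha=0$.

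Let $\mathcal E$ have rows $\epsilon_0',\dots,\epsilon_T'$. Call a matrix $(a_{t-j})_{1\le t\le T,\,0\le j\le T}$ a *short filter* if $\sum_i(1+|i|)|a_i|\le C$. Let $J$ be the short filter whose only nonzero coefficient is $a_0=1$. Let $A$ be the one with $a_i=(1+\rho)^{i-1}$ for $i\ge1$ and $a_i=0$ otherwise. Let $L=(1\{j<t\})$, so that $LL'=\Lambda$.

With $F=F_u$, put
$$E=FJ\mathcal E,\quad z=FA\mathcal E\beta,\quad W=FL\mathcal E,\qquad Z=WQ,\quad\zeta=W\xi,\quad e=E\alpha .$$
Then $Z$, $\zeta$ and $e$ are independent, and $Z$ is as in Lemma 1. With $c_b=\alpha'b/\rho$, model (1) gives
$$F\mathcal Y=z\alpha'+E,\qquad F\mathcal Xb=c_bz+W(b-c_b\beta).\tag{6}$$

Call $h\in\mathbb R^N$ *simple* if it is a sum of at most four elements of $\mathcal K\cup\mathbb R\beta\cup\mathbb R\xi$, each of norm at most $2\|h\|$. Vectors of rank at most four are simple. So is $b-c_b\beta=(b-c_bb_*)+c_b\xi$ for $b\in\mathcal K$, because $\|c_b\xi\|\le\|b-c_b\beta\|$ by the definition of $\delta$.

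**Lemma 2.** *Let $D$ be a short filter, and let $H$ be a deterministic $T\times(T+1)$ matrix of bounded spectral norm. Uniformly over simple unit vectors $g,h$, with $y=FD\mathcal Eg$:*

*(a) $\|\Pi Wh\|\gtrsim T/\sqrt p$ and $\|\Pi y\|\lesssim\sqrt p$.*

*(b) $|y'Wh|\lesssim\sqrt p\,\|Wh\|$, $\ \|Z^+y\|\lesssim p/T$ and $\|K^{1/2}y\|\lesssim T/\sqrt p$.*

*(c) For $x=\Lambda_u^{1/2}H\mathcal Eh$, and in particular for $x=Wh$, $\ \|Z^+x\|\lesssim1$ and $\|Mx\|\lesssim T/\sqrt p$.*

*(d) $T\lesssim\|z\|^2\lesssim T$ and $|z'Eg|\lesssim\sqrt{pT}$.*

*Proof.* For a deterministic matrix $\Gamma$, with probability tending to one,
$$|g'\mathcal E'\Gamma\mathcal Eh-g'h\operatorname{tr}\Gamma|\le C_1(\sqrt p\|\Gamma\|_F+p\|\Gamma\|_s)\tag{7}$$
for all simple unit $g,h$, where $C_1$ is absolute. Indeed, by bilinearity it suffices to treat vectors in $\mathcal K\cup\mathbb R\beta\cup\mathbb R\xi$. The expression is linear in each Kronecker factor. Its supremum is therefore at most twice its maximum over $1/8$-nets of the factor spheres. There are at most $e^{Cp}$ such points, so (G2) applies. In particular,
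$$\|\Gamma\mathcal Eh\|\lesssim\|\Gamma\|_F+\sqrt p\|\Gamma\|_s.\tag{8}$$

(a) Write $W=\Lambda_u^{1/2}O\mathcal E$, where $O=\Lambda^{-1/2}L$ has orthonormal rows. By (7),
$$\|\Pi O\mathcal Eh\|^2\ge m-C_1(\sqrt{pm}+p)\ge m/2$$
when $m_0$ is large. Multiplying by $\mu_m\asymp T^2/p^2$ gives the first bound. The second follows from (8).

(b) We first show that
$$|y'(I-\Pi)Wh|\lesssim T.\tag{9}$$
Apply (7) to $\Gamma=D'PL$, where $P=F(I-\Pi)F$ satisfies $0\preceq P\preceq I$. By (3), $\|\Gamma\|_s\le CT/p$ and $\|\Gamma\|_F\le CT/\sqrt p$. It remains to bound $\operatorname{tr}\Gamma=\operatorname{tr}(PLD')$.

If $D$ is a pure shift by $i$, then $(LD')_{ts}=1\{0\le s-i<t\}$. This differs from $1\{s<t\}$ by at most $|i|$ diagonals and $|i|$ columns, of total nuclear norm at most $2|i|T$. Also,
$$\Big|\sum_{s<t}P_{st}\Big|=\tfrac12|\mathbf 1'P\mathbf 1-\operatorname{tr}P|\le T/2 .$$
Summing over shifts gives $|\operatorname{tr}\Gamma|\le CT$, which proves (9).

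Now (a) gives $|y'Wh|\lesssim\sqrt p\|Wh\|+T\lesssim\sqrt p\|Wh\|$. Taking $h=Q\theta$ shows that $\|(I-M)y\|\lesssim\sqrt p$, and hence $\|Z^+y\|\lesssim p/T$. Finally, $\|K^{1/2}y\|$ is the norm of
$$\Lambda_u^{1/2}My=\Lambda_u^{1/2}M\Pi y+\Lambda_u^{1/2}(I-\Pi)y-B'Z'(I-\Pi)y .$$
Each term is $\lesssim T/\sqrt p$, by Lemma 1(a) together with (a), (8) and (9).

(c) By (8), $\|\Pi H\mathcal Eh\|\lesssim\sqrt p$ and $\|(I-\Pi)x\|\lesssim T/\sqrt p$. Apply Lemma 1(a) to the two parts of $x=\Lambda_u^{1/2}\Pi H\mathcal Eh+(I-\Pi)x$.

(d) Apply (7) to $A'F^2A$ and $A'F^2J$. Their traces are controlled by $\|A\|_F^2\asymp T$, $\operatorname{tr}A'J=0$ and $\operatorname{tr}(I-F^2)=u\operatorname{tr}\Lambda_u\le Cp$. ∎

**Lemma 3.** *Let Assumptions 1–3 hold, with $\delta=O(p/T)$. Then*

*(a) $\ell(\hat\beta_u)^2=\delta^2+\|Z^+(e-\zeta)\|^2+o_P(p^2/T^2)$;*

*(b) for $u=0$, $\ \hat e'\Lambda\hat e=(e-\zeta)'K(e-\zeta)+o_P(T^2/p^{3/2})$.*

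*Proof.* Put $\Omega=\hat\Sigma^{-1}$, and omit the subscript $u$ on the estimators.

*Step 1: rates.* For feasible $(a,b)$, let
$$g=c_ba-\alpha,\qquad w=W(b-c_b\beta),\qquad\varrho^2=T\|g\|^2+\|w\|^2 .$$
By (6), the criterion (2) equals a constant plus
$$\|(zg'+wa')\Omega^{1/2}\|_F^2-2z'E\Omega g-2w'E\Omega a .$$
Lemma 2(b) gives $|z'w|\lesssim\sqrt p\|w\|$. With Lemma 2(d), it follows that the first term is of exact order $\varrho^2$. The other two terms are $\lesssim\sqrt p\,\varrho$ in absolute value. In particular the criterion is coercive, so a minimizer exists with probability tending to one.

By (5) and Lemma 2(c), the map $\theta\mapsto-Z^+W\{\xi+q(\theta,\theta)\}$ sends a ball of radius $O_P(\delta)$ into itself. Brouwer's theorem gives a fixed point $\theta_0$, and
$$\|W\{b(\theta_0)-\beta\}\|=\|MW\{\xi+q(\theta_0,\theta_0)\}\|\lesssim\sqrt p .$$
Comparison with the feasible product $ba'=b(\theta_0)\alpha'$ shows that $\varrho\lesssim\sqrt p$ at the minimizer. From now on, $w$ refers to the minimizer.

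Choose its sign so that $c=c_{\hat\beta}\ge0$. Then $c-1$ and $\|\hat\alpha-\alpha\|$ are $o_P(1)$. By Lemma 2(a) and (5), $\hat\beta=c\,b(\hat\theta)$ with $\|\hat\theta\|\lesssim p/T$.

*Step 2: first-order conditions.* Put $\gamma=\Omega\hat\alpha\in\mathcal K$. For general $u$, define $\hat e=F(\mathcal Y\gamma-\mathcal X\hat\beta)$, which agrees with Section 3.2 when $u=0$. Then
$$\hat e=E\gamma+(\alpha'\gamma-c)z-w,\qquad w=c\{\zeta+Z\hat\theta+Wq(\hat\theta,\hat\theta)\}.\tag{10}$$
Lemma 2(b) gives $|\hat e'Wh|\lesssim\sqrt p\|Wh\|$ for all simple $h$.

For a unit vector $h\in\mathcal K$, we have $MWh=W(h-QZ^+Wh)$, and the vector in parentheses has rank at most three. Splitting $Wh=ZZ^+Wh+MWh$ and using Lemma 2(c), we obtain
$$|\hat e'Wh|\lesssim\|Z'\hat e\|+T .$$
The first-order condition in $\theta$ states that
$$\hat e'Z\theta=-\hat e'W\{q(\hat\theta,\theta)+q(\theta,\hat\theta)\}\qquad\text{for all }\theta .$$
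Hence $\|Z'\hat e\|\lesssim(p/T)(\|Z'\hat e\|+T)$. This yields $\|Z'\hat e\|\lesssim p$ and $\|Z^+\hat e\|\lesssim p^2/T^2$.

Applying $Z^+$ to (10) and using Lemma 2(b,c) gives $\hat\theta=Z^+(e-\zeta)+o_P(p/T)$. Since $\ell(\hat\beta)=\|\xi+Q\hat\theta+q(\hat\theta,\hat\theta)\|$ and $Q'\xi=0$, part (a) follows.

*Step 3: the adjustment vector.* Now let $u=0$. Among unit vectors in $\mathcal K$, the vector $\Omega^{1/2}\hat\alpha$ maximizes the inner product with $\Omega^{1/2}\mathcal Y'\mathcal X\hat\beta$. It is therefore the leading singular pair of that $d_1\times d_2$ matrix. By (6),
$$\frac{\mathcal Y'\mathcal X\hat\beta}{c\|z\|^2}=\alpha+\frac{E'z}{\|z\|^2}+\frac{\alpha z'w+E'w}{c\|z\|^2}.$$
By Lemma 2, the last two terms have spectral norms $\lesssim\sqrt{p/T}$ and $\lesssim p/T$, respectively. Both Kronecker factors of $\Omega^{1/2}$ can be scaled to equal $I+o_P(p^{-1/2})$.

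Let the columns of $U$ be an orthonormal basis of $\{\alpha_2\otimes t_1+t_2\otimes\alpha_1:t_i\perp\alpha_i\}$. A perturbation $h$ of $\alpha$ with small spectral norm $\varepsilon$ changes its leading singular pair by $UU'h+O(\varepsilon^2)$. Since $p/T=o(p^{-1/2})$,
$$\gamma=\alpha+UU'E'z/\|z\|^2+r,\qquad\operatorname{rank}r\le4,\qquad\|r\|=o_P(p^{-1/2}).$$
In particular, $\alpha'\gamma=1+o_P(p^{-1/2})$.

The first-order condition for the scale of $\hat\beta$ gives $c\,z'\hat e=-w'\hat e=O_P(p)$. The martingale sum $z'e$ is $O_P(\sqrt T)$, so $z'E\gamma=O_P(\sqrt T+p)$ by Lemma 2(d). Multiplying (10) by $z'$ now shows that $\alpha'\gamma-c=O_P(T^{-1/2}+p/T)$. Thus both $\alpha'\gamma-c$ and $c-1$ are $o_P(p^{-1/2})$.

*Step 4: the residual.* Put $V=EU$ and $e_1=VV'z/\|z\|^2$. By (10),
$$\hat e-M(e-\zeta+e_1)=(I-M)\hat e+M\{Er+(\alpha'\gamma-c)z-(c-1)\zeta-cWq(\hat\theta,\hat\theta)\}.$$
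Multiply by $\Lambda^{1/2}$, and apply Lemmas 1(a) and 2.

- The first term becomes $B'Z'\hat e$, which has norm $\lesssim\sqrt p$.
- The last term has norm $\lesssim(T/p)(T/\sqrt p)(p/T)^2=\sqrt p$.
- The other three terms have norm $o_P(p^{-1/2})\,T/\sqrt p$.

By Assumption 2, all of these are $o_P(T/p)$. Moreover, $\|K^{1/2}(e-\zeta)\|\lesssim T/\sqrt p$ and $\|K^{1/2}e_1\|^2\lesssim T=o(T^2/p^{3/2})$. Part (b) will therefore follow once we show that
$$(e-\zeta)'KVV'z=o_P(T^3/p^{3/2}).$$

Choose $U$ so that every column except the first is orthogonal to $\xi$. Since $V_1'z$ is a martingale sum of order $\sqrt T$, the first column contributes $O_P(T^{5/2}/p)$. This is negligible, so we delete that column.

Now condition on the components of all the $\epsilon_t$ orthogonal to $\alpha$ and $\xi$. This fixes $K$ and $V$. The vectors $y_1=V'K(e-\zeta)$ and $y_2=V'z$ are conditionally jointly Gaussian, and $y_1$ is centered. With conditional moments throughout,
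$$\operatorname{Var}(y_1'y_2)\le2\|\operatorname{Cov}y_1\|_s\,\mathbb E\|y_2\|^2\lesssim\frac{T^4}{p^3}\,pT .$$
Here we used $\operatorname{Cov}y_1=V'(K^2+\delta^2K^3)V$, the bound $\|K^{1/2}V\|_s\lesssim T/\sqrt p$, and the unconditional bound $\mathbb E\|V'z\|^2\le CpT$. The standard deviation is again $O_P(T^{5/2}/p)$.

The conditional mean is
$$\sum_jV_j'K\{\rho JA'-(\xi'\beta)LA'\}V_j,\qquad V_j=J\mathcal EU_j .$$
The matrix $JA'J$ is a short filter, with the coefficients of $A$ reversed. By Lemma 2(b), both $\|K^{1/2}V_j\|$ and $\|K^{1/2}JA'V_j\|$ are $\lesssim T/\sqrt p$, uniformly in $j$. By Lemma 2(c),
$$|\xi'\beta|\,\|K^{1/2}LA'V_j\|\lesssim(p/T)(T/p)(T/\sqrt p).$$
The mean is therefore $O_P(T^2)$, which is $o_P(T^3/p^{3/2})$. ∎

*Proof of Theorem 1.* The vector $e-\zeta$ is independent of $Z$, with covariance $F^2+\delta^2\Lambda_u=I+(\delta^2-u)\Lambda_u$. Given $Z$, the vector $Z^+(e-\zeta)$ is thus centered Gaussian. Its covariance has trace $\|Z^+\|_F^2+(\delta^2-u)\|B\|_F^2$ and spectral norm $O_P(p/T^2)$. Its squared length equals this trace up to $O_P(p^{3/2}/T^2)$. Lemmas 1 and 3(a) complete the proof. ∎

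*Proof of Theorem 2.* First suppose that $\delta=O(p/T)$. Let $\sigma_j$ be the eigenvalues of $K$. Given $Z$, the quadratic form in Lemma 3(b) is distributed as
$$\sum_j\sigma_j(1+\delta^2\sigma_j)\chi^2_{1,j},$$
with independent chi-squared variables. Multiply it by $4p^2/T^2$. By Lemma 1, its conditional mean becomes
$$p+O_P(1)+\{1+o_P(1)\}\,T^2\delta^2/(4p),$$
its largest weight is $O_P(1)$, and its conditional variance is $O_P(p)$. If $\delta=o(p/T)$, that variance is $2p\{1+o_P(1)\}$.

Lyapunov's theorem gives (a), and Chebyshev's inequality gives (b). Chebyshev's inequality also shows that $\mathbb E\psi^*\to1$ if $\delta=O(p/T)$ and $T^2\delta^2/p^{3/2}\to\infty$.

If $\delta=0$, a multiple of $\beta$ is feasible in the definition of $\mathcal S_0$. Since $\|A\|_s\le\kappa$, the variable $\|\Pi z\|^2/\|\beta\|^2$ is stochastically at most $\kappa^2\chi^2_m$. Hence $\mathbb P(\mathcal S_0>2\kappa^2m)\to0$.

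Finally, suppose that $T\delta/p\to\infty$. Every unit vector $b\in\mathcal K$ satisfies $|c_b|\le\kappa$ and
$$\|b-c_b\beta\|\ge\max(|c_b|\delta,\ 1-\kappa|c_b|)\ge\delta/(2\kappa).$$
By (6) and Lemma 2(a), $\mathcal S_0/p\to\infty$ in probability.

Every parameter sequence has a subsequence covered by one of these cases. This proves (c). ∎

### B.3 Proof of Theorems 3 and 4

Both proofs use Gaussian priors, a familiar route to sharp constants in regression (see, for example, Dicker, 2016). The additional difficulty here is that $\mathcal K$ is curved. Lemma 4 removes the curvature.

Fix a unit vector $\alpha\in\mathcal K$, and use the coordinates of Appendix B.2 around $b_*=-\alpha$. Let the $n$ orthonormal columns of $Q_\perp$ span the products $t_2\otimes t_1$ with $t_i\perp\alpha_i$. This span contains the range of $q$, and it is orthogonal to $\alpha$ and $Q$. Consider
$$\beta=-\alpha+Q\theta+q(\theta,\theta)+Q_\perp\omega .$$

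The components of $x_t$ orthogonal to $\alpha$ are random walks whose law does not depend on $\beta$. We condition on them and on $\alpha'x_0$. The remaining data are $y_t=\alpha'x_t$ for $1\le t\le T$. With the unfiltered matrices $W=L\mathcal E$, $Z=WQ$ and $Z_\perp=WQ_\perp$,
$$y=Z\theta+Wq(\theta,\theta)+Z_\perp\omega+e,\qquad e\sim N(0,I).$$
In this subsection $M$, $K$ and $B$ are those of Lemma 1 with $v=0$.

Let $a_T\to\infty$ so slowly that $a_T^2p^{3/2}/T\to0$ and $a_T^2/p\to0$. Put $\tau=a_T\sqrt p/T$. For $0\le u=O(p^2/T^2)$, take independent priors
$$\theta\sim N(0,\tau^2I_p),\qquad\omega\sim N(0,uI_n/n).$$

**Lemma 4.** *Under these priors, $(\alpha,\beta)\in\Theta$ with probability tending to one, and $\delta^2=u\{1+o_P(1)\}$. Put $\theta^\circ=\theta+Z^+Wq(\theta,\theta)$. Then*
$$\beta=-\alpha+Q\theta^\circ+Q_\perp\omega+o_P(p/T).$$
*Given the walks, the law of $(\theta^\circ,\omega,y)$ is within $o_P(1)$ in total variation of its law in the linear model*
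$$y=Z\theta^\circ+Z_\perp\omega+e,\qquad\theta^\circ\sim N(0,\tau^2I_p),\quad\omega\sim N(0,uI_n/n),\tag{11}$$
*where $\theta^\circ$, $\omega$ and $e$ are independent.*

*Proof.* We have $\alpha'\beta=-1$ and $\|\beta+\alpha\|=o_P(1)$, which gives membership in $\Theta$. Clearly $\delta\le\|\omega\|$. For any $\tilde\theta$,
$$\|\beta-b(\tilde\theta)\|^2=\|\theta-\tilde\theta\|^2+\|Q_\perp\omega+q(\theta,\theta)-q(\tilde\theta,\tilde\theta)\|^2 .$$
At a minimizer, $\|\theta-\tilde\theta\|\le\|\omega\|$. By (5), the difference of the $q$ terms is then $o_P(1)\|\omega\|$. Hence $\delta^2=\|\omega\|^2\{1+o_P(1)\}=u\{1+o_P(1)\}$. The expansion of $\beta$ follows from Lemma 2(c), since $\tau^2p=o(p/T)$.

The data satisfy $y=Z\theta^\circ+Z_\perp\omega+MWq(\theta,\theta)+e$. By Lemma 2(c),
$$\|MWq(\theta,\theta)\|\lesssim a_T^2p^{3/2}/T\to0 .$$
Removing this shift of the Gaussian mean changes the joint law by $o_P(1)$.

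It remains to compare the law of $\theta^\circ$ with that of $\theta$. Write $\theta=\tau x$ with $x$ standard Gaussian, so that $\theta^\circ/\tau=x+\varphi(x)$ with $\varphi(x)=\tau Z^+Wq(x,x)$. Lemma 2(c) gives $\|\varphi(x)\|\lesssim\tau\|x\|^2$ and $\|\nabla\varphi(x)\|_s\lesssim\tau\|x\|$. Therefore
$$\mathbb E_x\{\|\varphi\|^2+\|\nabla\varphi\|_F^2\}\lesssim\tau^2p^2\to0 .$$

The ball $\|x\|\le2\sqrt p$ has probability tending to one. On this ball $\|\nabla\varphi\|_s=o_P(1)$, so $x\mapsto x+\varphi(x)$ is injective there. Consider the image of the Gaussian measure restricted to the ball. At $x+\varphi(x)$, the log ratio of the standard normal density to the image density is
$$-x'\varphi-\tfrac12\|\varphi\|^2+\log\det(I+\nabla\varphi)=-(x'\varphi-\operatorname{tr}\nabla\varphi)+O(\|\varphi\|^2+\|\nabla\varphi\|_F^2).$$
Gaussian integration by parts gives
$$\mathbb E_x(x'\varphi-\operatorname{tr}\nabla\varphi)^2\le\mathbb E_x\{\|\varphi\|^2+\|\nabla\varphi\|_F^2\}.$$
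The density ratio thus tends to one in probability, which implies convergence in total variation. ∎

Two computations in model (11) serve both theorems. First, let $\Gamma=I+\tau^2ZZ'$ and $K_\tau=\Lambda^{1/2}\Gamma^{-1}\Lambda^{1/2}$. Then
$$0\preceq K_\tau-\Lambda^{1/2}M\Lambda^{1/2}\preceq\tau^{-2}B'B .$$
The matrix on the right has rank $p$ and norm $o_P(T^2/p^2)$. By Lemma 1,
$$\operatorname{tr}K_\tau=\frac{T^2}{4p}\{1+o_P(1)\},\qquad\operatorname{tr}K_\tau^2=\frac{T^4}{16p^3}\{1+o_P(1)\},\qquad\|K_\tau\|_s\lesssim\frac{T^2}{p^2}.\tag{12}$$
Second,
$$\Psi:=\frac un\,Z_\perp'\Gamma^{-1}Z_\perp=\frac un\,G'K_\tau G,$$
where $G$ is now a $T\times n$ standard Gaussian matrix independent of $Z$.

*Proof of Theorem 3.* Fix $\tilde\lambda>\lambda$. Compare the prior with $u=0$ to the prior with $u=\tilde\lambda p^{3/2}/T^2$. By Lemma 4, they concentrate on the null and the alternative, respectively, and we may work in model (11).

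The two conditional laws of $y$ are $N(0,\Gamma)$ and $N(0,\Gamma+uZ_\perp Z_\perp'/n)$. Let $\sigma_j$ now denote the eigenvalues of $\Psi$. Under the first law, the log likelihood ratio is conditionally distributed as
$$\frac12\sum_j\Big\{\frac{\sigma_j}{1+\sigma_j}\chi^2_{1,j}-\log(1+\sigma_j)\Big\}.$$
By (G1), (12) and $n\ge p-1$, we have $\max_j\sigma_j\lesssim p^{-1/2}$. Also, in probability,
$$\mathbb E(\operatorname{tr}\Psi^2\mid Z)=u^2\Big\{\Big(1+\frac1n\Big)\operatorname{tr}K_\tau^2+\frac{(\operatorname{tr}K_\tau)^2}n\Big\}\longrightarrow\frac{\tilde\lambda^2(1+\nu)}{16}.$$
The function $(\operatorname{tr}\Psi^2)^{1/4}$ of $G$ is Lipschitz with constant $(u\|K_\tau\|_s/n)^{1/2}=o_P(1)$. By Gaussian concentration, $\operatorname{tr}\Psi^2$ has the same limit.

The log likelihood ratio therefore converges in law to $N(-\varsigma^2/2,\varsigma^2)$, with $\varsigma^2=\tilde\lambda^2(1+\nu)/32$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting average power by $\Phi(\varsigma-z_\eta)$. The infimum of the power is at most this average plus $o(1)$. Letting $\tilde\lambda\downarrow\lambda$ completes the proof. ∎

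*Proof of Theorem 4.* Take $u=v^2p^2/T^2$ with $0\le v<s$, or with $v=0$ if $s=0$. By Lemma 4, the prior concentrates on $\Theta\cap\{\delta\le sp/T\}$. Since $\alpha$ is fixed and $\alpha'\beta=-1$, the loss is the Euclidean distance from the statistic $-\hat b/(\alpha'\hat b)$ to $\beta$. It therefore suffices to bound the error in estimating $(\theta^\circ,\omega)$ in model (11).

The posterior is Gaussian. Its covariance $\Xi$ satisfies $\|\Xi\|_s\le\max(\tau^2,u/n)=o(p^2/T^2)$. We compute the traces of its two diagonal blocks.

The $\omega$ block is $(u/n)(I+\Psi)^{-1}$. Its trace lies between $u(1-\operatorname{tr}\Psi/n)$ and $u$. By (12), $\operatorname{tr}\Psi=O_P(p)$, and $p/n\to0$. The trace is thus $u\{1+o_P(1)\}$.

The $\theta^\circ$ block is
$$\big\{\tau^{-2}I+Z'(I+uZ_\perp Z_\perp'/n)^{-1}Z\big\}^{-1}.$$
For $n$ independent $N(0,H)$ vectors, the expected spectral error of the sample covariance is at most
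$$C\big\{(\|H\|_s\operatorname{tr}H/n)^{1/2}+\operatorname{tr}H/n\big\}$$
(Koltchinskii and Lounici, 2017). Apply this with $H=u\Lambda_u$, which has norm at most one and trace $O(p)$. In spectral norm,
$$F_u(I+uZ_\perp Z_\perp'/n)F_u=I+o_P(1).$$
By Lemma 1(a), $\tau^{-2}$ is negligible relative to the smallest eigenvalue of $Z'F_u^2Z$. Lemma 1(b), applied to $F_uZ$, then shows that this block has trace $\{y_v+o_P(1)\}p^2/T^2$.

Adding the two blocks gives, in probability,
$$T^2p^{-2}\operatorname{tr}\Xi\longrightarrow y_v+v^2=\big(1+\sqrt{1+v^2}\big)^2 .$$
Since $\|\Xi\|_s=o_P(\operatorname{tr}\Xi)$, the squared length of an $N(0,\Xi)$ vector is $\{1+o_P(1)\}\operatorname{tr}\Xi$. Among balls of a given radius, a Gaussian law gives the largest mass to the ball centered at its mean (Anderson, 1955). Hence, uniformly over centers, balls of radius $(1+\sqrt{1+v^2}-\varepsilon/2)\,p/T$ have posterior mass $o_P(1)$.

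Choosing $v$ close enough to $s$ and averaging over the data completes the proof. ∎
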